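# ON A POLYNOMIAL DESCENT METHOD FOR A CLASS OF RANDOMLY PERTURBED QUASIDIFFERENTIABLE OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

## PREFACE

Quasidifferential descent methods aim at inf-stationary points, where no descent direction exists. For a difference of convex functions given by an oracle, even an approximately inf-stationary point can cost exponentially many queries.

This paper shows that polynomially many subgradients and exact proximal steps suffice, with probability $1-\delta$, if the argument of the subtracted function carries a small random perturbation. The bound is polynomial in the dimension, the problem constants, and the reciprocals of the accuracy, the noise level and $\delta$.

If the subtracted function is polyhedral with integer slopes, and the resulting pieces of the objective can be minimized, an exact local minimizer of the perturbed function is found in polynomially many steps.

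## 0. Introduction

D. Pallaschke and P. Recht [1], continuing work of V.F. Demyanov, S. Gamidov and T.I. Sivelina [2], studied steepest descent for smooth compositions of maxima and for differences of eigenvalues. Their examples have points which are stationary in Clarke's sense and still admit descent. To leave such points, their method maximizes a convex function over an enlarged superdifferential. They give no bound on the work needed. We ask whether inf-stationarity can be reached efficiently at all.

We consider the class of functions

$$f_u(x)=g(x)-h(c(x)+u),\qquad x\in\mathbb R^n, \tag{1}$$

where $g$ is convex up to a quadratic term and may include constraints, $h:\mathbb R^m\to\mathbb R$ is convex and Lipschitz, and $c$ is smooth. For $C^2$ data on a compact convex set, both types of functions above have this form (Section 4). As in the smoothed analysis of Spielman and Teng [3], $g,h,c$ are arbitrary, while $u$ is random, for instance Gaussian with unknown mean and covariance $\sigma^2I$.

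Each of the following holds with probability at least $1-\delta$. In each case the number of oracle calls is polynomial in the dimensions, the problem constants, $1/\sigma$ and $1/\delta$.

I. With $O(\eta^{-2})$ subgradients of $h$ and exact proximal steps for $g$, we find a point at which the rate of steepest descent of $f_u$ is at most $\eta$. This remains true when the superdifferential is enlarged as in [1], with a radius proportional to $\eta$. The subdifferential is not enlarged (Theorem 2).

II. If $h$ is polyhedral with integer slopes and each piece of $f_u$ can be minimized, we find an exact local minimizer. The number of pieces does not enter the bound (Theorem 3).

III. If these pieces are instead nonconvex with Lipschitz Hessians on a compact convex set, and a random linear term is also present, we either stop near the boundary or enter the region of linear convergence to a nondegenerate local minimizer (Theorem 4).

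Without the perturbation $u$, statements I and II are false for every algorithm (Section 2).

Inf-stationary points are now usually called d-stationary. Methods whose limit points have this property are due to Pang, Razaviyayn and Alvarado [4] and Feng and Yuan [5] for finite maxima $h$. Le Thi, Huynh and Pham Dinh [6] treat general $h$; see also [7]. Testing the property is hard already for piecewise affine functions [8]. Dimension-free bounds are known for Goldstein's relaxation of Clarke stationarity [9], which accepts the points that [1] wants to leave. For generic weakly convex semialgebraic problems there are asymptotic results on reaching local minimizers [10]. For smooth functions one can efficiently find approximate second-order stationary points [11], but these need not lie near a local minimizer. We know of no earlier polynomial bound for I, II or III in this generality.

The proofs rest on one inequality (Theorem 1). We let the data perform a random walk which ends at the given instance, and descend along the way. A near tie with a competing state yields a gain of first order in the step of the walk. The expected total gain is bounded, so near ties must be rare.

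That random linear terms isolate the *global* optimum is the isolation lemma [12], used in smoothed analysis by Beier and Vöcking [13]. Random paths in data space occur in homotopy methods for polynomial systems [14] and in online prediction [15]. Here the isolated state is a *local* optimum which the algorithm actually reaches. The convergence theorem of [1] is not used.

## 1. Descent along a random path

Norms of vectors are Euclidean. We assume throughout:

**(A)** The function $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, and $g+\frac\ell2\|\cdot\|^2$ is convex. We put $X=\operatorname{dom}g$. The function $h$ is convex and $L$-Lipschitz, with $L>0$. The map $c$ is $C^1$ near $X$, and for some $\Lambda\ge1$

$$\|Dc(x)\|\le\Lambda,\qquad L\|Dc(x)-Dc(y)\|\le\ell\|x-y\|\qquad(x,y\in X).$$

**(B)** There is $\sigma\in(0,1]$ such that, for each $q\in\mathbb R^m$, the laws of $u$ and $u+q$ have total variation distance at most $\|q\|/\sigma$.

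**(C)** A fixed point $x_0\in X$ and a number $\Delta$ are given with $\mathbb E[f_u(x_0)-\inf f_u]\le\Delta$.

Condition (B) holds for every Gaussian law $N(\bar u,\sigma^2I)$, and for the uniform law on any cube of side $\sigma\sqrt m$.

Write $\partial g(x)=\partial(g+\frac\ell2\|\cdot\|^2)(x)-\ell x$. We use the quasidifferential

$$\underline\partial f_u(x)=\partial g(x),\qquad \overline\partial f_u(x)=-Dc(x)^T\partial h(c(x)+u),$$

whose first set includes the normal cone to $X$.

**Definition:** For $\mu\ge0$ let

$$\overline\partial_\mu f_u(x)=\operatorname{conv}\bigcup_{y\in X,\ \|y-x\|\le\mu}\overline\partial f_u(y),\qquad 
\theta_\mu(x)=\sup_{w\in\overline\partial_\mu f_u(x)}\ \inf_{v\in\underline\partial f_u(x)}\|v+w\|.$$

This is the quantity which determines the direction in [1], taken with $\varepsilon=0$. Enlarging the subdifferential can only decrease it. The number $\theta_0(x)\le\theta_\mu(x)$ is the rate of steepest descent, and $x$ is *inf-stationary* if $\theta_0(x)=0$.

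We describe the method for a general space of states.

**Definition:** A *descent scheme* consists of a set $Z$, an energy

$$\Phi_u(z)=e(z)-\langle u,p(z)\rangle,\qquad e:Z\to\mathbb R,\quad p:Z\to\mathbb R^m,\quad \|p(z)\|\le L,$$

sets of neighbours $\mathcal N(z)\ni z$ which do not depend on $u$, and maps $R$ and $S$ with values in $Z$ such that

$$\Phi_u(R(z,u))\le\Phi_u(z')\quad\text{for all }u\in\mathbb R^m,\ z\in Z,\ z'\in\mathcal N(z),$$

$$\mathbb E\big[\Phi_u(S(u))-\inf_Z\Phi_u\big]\le\Delta .$$

All spaces and maps, including the selections made by oracles, are fixed and Borel measurable.

Choose $\delta\in(0,1)$ and an integer $T\ge1$, and put

$$\tau=\frac{\sigma\delta}{2\sqrt{mT}},\qquad K=\frac{16\,m(\Delta+L\sigma)}{\sigma^2\delta^3}. \tag{2}$$

Note that $K$ does not depend on $T$.

**Algorithm:** The instance $u$ is given.

1. Draw $N$ uniformly from $\{1,\dots,T\}$ and standard Gaussian vectors $\xi_1,\dots,\xi_T\in\mathbb R^m$, independently of each other and of $u$.
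2. Put $u_t=u-\tau(\xi_t+\dots+\xi_{N-1})$ for $t=1,\dots,N$. In particular $u_N=u$.
3. Put $z_1=S(u_1)$ and $z_{t+1}=R(z_t,u_{t+1})$ for $t<N$. Return $z_N$.

The algorithm only adds noise to the given instance. It needs neither the mean nor the law of $u$. All probabilities below refer jointly to $u$ and the draws in step 1.

**The proximal scheme.** Let $h^*$ be the convex conjugate of $h$. Take $Z=X\times\operatorname{dom}h^*$, $p(x,w)=w$ and

$$\Phi_u(x,w)=g(x)+h^*(w)-\langle w,c(x)+u\rangle .$$

Then $\min_w\Phi_u(x,w)=f_u(x)$, and the minimum is attained exactly at the $w\in\partial h(c(x)+u)$. Put $M=\max\{2\ell,\,32\Lambda^2K\}$, and associate with $(x,w)$ the point

$$x^+=\arg\min_y\Big\{g(y)-\langle Dc(x)^Tw,y\rangle+\frac M2\|y-x\|^2\Big\}. \tag{3}$$

This is a strongly convex problem, which we assume to be solved exactly.

The neighbours of $(x,w)$ are $(x^+,w)$ and all states $(x,w')$. The map $R$ computes one $w'\in\partial h(c(x)+u)$ and returns whichever of $(x,w')$ and $(x^+,w)$ has lower energy. The start is $S(u)=(x_0,w)$ with $w\in\partial h(c(x_0)+u)$. No oracle for $h^*$ is needed, since $h^*(w)=\langle w,y\rangle-h(y)$ for $w\in\partial h(y)$.

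## 2. A motivating example

The following function has at the origin a stationary point in Clarke's sense whose descent directions are hard to find. Hiding a direction in this way is a standard device; compare [16].

Let $g(x)=3\sqrt n\,\|x\|$ on the closed unit ball $X$, and $g=+\infty$ outside. For $s\in\{-1,1\}^n$ put

$$h_0(x)=\max\{\langle a,x\rangle: a\in\mathbb Z^n,\ \|a\|\le2\sqrt n\},\qquad h_s(x)=\max\{h_0(x),\,4\langle s,x\rangle\}.$$

**Proposition:** Let $\|v\|\le\sqrt n/2$. Consider a randomized algorithm which knows $g$ and $v$, and asks at most $Q$ times for a value and a subgradient of $h_s$. For some $s$ and some valid oracle, the probability that it returns a point of $X$ with $\theta_0<\sqrt n/2$ for $f=g-h_s-\langle v,\cdot\rangle$ is at most $(Q+1)e^{-n/32}$.

**Proof:** Rounding the vector $\frac32\sqrt n\,x/\|x\|$ to $\mathbb Z^n$ shows that $\sqrt n\|x\|\le h_0(x)\le2\sqrt n\|x\|$. Let

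$$C_s=\{x\ne0: 4\langle s,x\rangle\ge\sqrt n\|x\|\}.$$

Near any nonzero $x\notin C_s$ we have $h_s=h_0$. If such an $x$ lies in $X$, then $f(x)\ge\frac12\sqrt n\|x\|$. By homogeneity, $f$ decreases at rate at least $\sqrt n/2$ towards the origin. At the origin it decreases at least at this rate in the direction $s$. Thus a successful output lies in $C_s$.

Outside $C_s$, including at $0$, let the oracle answer as it would for $h_0$. Fix the random choices of the algorithm and run it on $h_0$. This gives at most $Q+1$ query and output points, which do not depend on $s$. If none lies in $C_s$, the run on $h_s$ is the same and fails. For uniformly random $s$, Hoeffding's inequality shows that each point lies in $C_s$ with probability at most $e^{-n/32}$. Averaging gives the claim. QED.

After division by $\sqrt n$, the two convex functions have Lipschitz constants $3$ and $4$ on $X$, and the accuracy requested is only $1/2$. So a small linear perturbation does not make inf-stationarity tractable. We now show that a perturbation inside $h$ does.

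## 3. Convergence theorems

**Theorem 1:** Assume (B). For every descent scheme, with probability at least $1-\delta$, the output $z$ of the algorithm satisfies

$$\Phi_u(z')\ \ge\ \Phi_u(z)+\tfrac34\,\tau\,\|p(z')-p(z)\|-K\tau^2\qquad\text{for all }z'\in\mathcal N(z). \tag{4}$$

**Proof:** Define the gain and its Gaussian mean by

$$G(z,u)=\Phi_u(z)-\Phi_u(R(z,u))\ge0,\qquad \Gamma(z,u)=\mathbb E_\xi\, G(z,u+\tau\xi).$$

*Step 1: a small mean gain implies (4).* Fix $z,u$ and $z'\in\mathcal N(z)$. Put $\gamma=\Phi_u(z')-\Phi_u(z)$ and $d=p(z')-p(z)$. By the defining property of $R$,

$$G(z,u+\tau\xi)\ge\max\{0,\ \tau\langle\xi,d\rangle-\gamma\}.$$

Integrate over the half-space $\langle\xi,d\rangle\ge0$, or over any half-space through $0$ if $d=0$. This gives

$$\Gamma(z,u)\ge\frac{\tau\|d\|}{\sqrt{2\pi}}-\frac\gamma2 .$$

Since $\sqrt{2/\pi}>3/4$, the single condition $\Gamma(z,u)\le K\tau^2/2$ implies (4) for all neighbours at once. It remains to prove

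$$\mathbb P\big(\Gamma(z_N,u_N)>K\tau^2/2\big)\le\delta. \tag{5}$$

*Step 2: changing the law of the starting point.* Since $u_{t+1}=u_t+\tau\xi_t$, the pair $(z_N,u_N)$ is a function of $(N,\xi_1,\dots,\xi_T,u_1)$. Given $N$ and the $\xi_t$, the vector $u_1$ is the translate of $u$ by $q=-\tau\sum_{t<N}\xi_t$. Moreover

$$\mathbb E\|q\|\le\tau\sqrt{mT}=\sigma\delta/2 .$$

Let $\mathbb P'$ be the law under which $u_1$ has the distribution of $u$ and is independent of $N,\xi_1,\dots,\xi_T$. By (B), the two laws of $(N,\xi_1,\dots,\xi_T,u_1)$ have total variation distance at most $\delta/2$. So it suffices to bound the probability in (5) by $\delta/2$ under $\mathbb P'$.

*Step 3: the total gain.* Under $\mathbb P'$ continue both recursions up to $t=T+1$. The resulting sequence is independent of $N$, and $\xi_t$ is independent of $(z_t,u_t)$. With $V_t=\Phi_{u_t}(z_t)$ we have

$$V_{t+1}=V_t-\tau\langle\xi_t,p(z_t)\rangle-G(z_t,u_t+\tau\xi_t).$$

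Also $V_{T+1}\ge\inf_Z\Phi_{u_1}-L\|u_{T+1}-u_1\|$. Summation gives

$$\sum_{t=1}^TG(z_t,u_t+\tau\xi_t)\le V_1-\inf_Z\Phi_{u_1}+L\|u_{T+1}-u_1\|-\tau\sum_{t=1}^T\langle\xi_t,p(z_t)\rangle .$$

The last sum is integrable and has mean zero. Therefore

$$\mathbb E'\,\Gamma(z_N,u_N)=\frac1T\sum_{t=1}^T\mathbb E'\,\Gamma(z_t,u_t)\le\frac{\Delta+L\tau\sqrt{mT}}T\le\frac{\Delta+L\sigma}T=\frac{\delta K\tau^2}4 ,$$

where the last equality follows from (2). Markov's inequality gives the bound $\delta/2$. QED.

We first apply this to the whole class (1).

**Theorem 2:** Assume (A), (B), (C). Let $(x,w)$ be the output for the proximal scheme, let $\bar x=x^+$, and put

$$\mu=\frac{\tau}{4\Lambda},\qquad \eta=3M\mu .$$

With probability at least $1-\delta$:

(i) $\theta_\mu(\bar x)\le\eta$;

(ii) $f_u(y)\ge f_u(\bar x)-\eta\|y-\bar x\|$ whenever $\|y-\bar x\|\le\mu$.

At most $T$ subgradients of $h$ and $T$ steps (3) are used. A prescribed accuracy $\eta$ is reached with

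$$T=O\!\left(1+\Big(\frac{m\Lambda^2(\Delta+L\sigma)^2}{\sigma^2\delta^4}+\ell^2\Big)\frac1{\eta^2}\right),$$

where the implied constant is absolute.

**Proof:** Suppose that (4) holds. The objective in (3) is strongly convex with modulus $M-\ell$. Comparing its values at $x$ and $\bar x$ gives

$$g(\bar x)-\langle Dc(x)^Tw,\bar x-x\rangle\le g(x)-\Big(M-\frac\ell2\Big)\|\bar x-x\|^2 .$$

The gradient of $\langle w,c(\cdot)\rangle$ is $\ell$-Lipschitz on $X$. Hence

$$\Phi_u(\bar x,w)\le\Phi_u(x,w)-(M-\ell)\|\bar x-x\|^2 .$$

Now (4) yields $\frac M2\|\bar x-x\|^2\le K\tau^2$. By the choice of $M$, it follows that $\|\bar x-x\|\le\mu$.

Let $y\in X$ with $\|y-\bar x\|\le\mu$, and let $w'\in\partial h(c(y)+u)$. Then $\|y-x\|\le2\mu$ and $\|c(y)-c(x)\|\le\tau/2$. Since $\Phi_u(y,w')\le\Phi_u(y,w)$,

$$\Phi_u(x,w')-\Phi_u(x,w)\le\langle w'-w,\,c(y)-c(x)\rangle\le\frac\tau2\|w'-w\| .$$

Comparison with (4) for the neighbour $(x,w')$ gives

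$$\|w'-w\|\le4K\tau .$$

The optimality condition for (3) says that

$$s:=Dc(x)^Tw-M(\bar x-x)\in\partial g(\bar x).$$

Using $4\Lambda K\tau=16\Lambda^2K\mu\le M\mu/2$, we obtain

$$\begin{aligned}\|Dc(y)^Tw'-s\|&\le\Lambda\|w'-w\|+\ell\|y-x\|+M\|\bar x-x\|\\&\le\tfrac12M\mu+M\mu+M\mu=\tfrac52M\mu .\end{aligned} \tag{6}$$

Thus $-\overline\partial_\mu f_u(\bar x)$ lies in the ball of radius $\frac52M\mu$ about $s$. This proves (i).

For (ii) we may assume $y\in X$. With $d=y-\bar x$ and $w'$ as above,

$$g(y)-g(\bar x)\ge\langle s,d\rangle-\frac\ell2\|d\|^2,$$

$$h(c(y)+u)-h(c(\bar x)+u)\le\langle w',c(y)-c(\bar x)\rangle\le\langle Dc(y)^Tw',d\rangle+\frac\ell2\|d\|^2 .$$

Subtract, and use (6) together with $\ell\|d\|\le M\mu/2$. This gives (ii).

Finally, $\eta=3M\sigma\delta/(8\Lambda\sqrt{mT})$. Solving for $T$ and inserting $M$ and $K$ gives the stated bound. QED.

**Remark:** Statement (ii) is the guarantee one has for a function with $M$-Lipschitz gradient at a point where the gradient has norm of order $\eta$. Here it covers all directions, although both $g$ and $h$ may be nonsmooth and the superdifferential is never searched.

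For the next two theorems let

$$h(y)=\max_{a\in\mathcal A}\,(\langle a,y\rangle-b_a),\qquad \mathcal A\subset\mathbb Z^m,\quad\|a\|\le L\ \ (a\in\mathcal A), \tag{7}$$

and let an oracle return a maximizing $a$ together with the value. The set $\mathcal A$ may be exponentially large. We call $\varphi_a=g-\langle a,c\rangle+b_a$ the *pieces*, so that

$$f_u=\min_{a\in\mathcal A}\,(\varphi_a-\langle u,a\rangle).$$

Suppose that a second oracle returns a minimizer $x(a)$ of $\varphi_a$. This is a convex problem if $g$ is convex and $c$ is affine. Take

$$Z=X\times\mathcal A,\qquad \Phi_u(x,a)=\varphi_a(x)-\langle u,a\rangle,\qquad \mathcal N(x,a)=\{x\}\times\mathcal A .$$

Let $R((x,a),u)=(x(a'),a')$, where $a'$ is the maximizer in (7) at $c(x)+u$. Let $S(u)$ be the same step taken from $x_0$. For convex $g$ and affine $c$, this is the step of the classical DC algorithm [17].

**Theorem 3:** Assume (A), (B), (C), (7) and the two oracles. Let

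$$T\ \ge\ T_0:=\frac{1024\,m(\Delta+L\sigma)^2}{\sigma^2\delta^4}.$$

With probability at least $1-\delta$, the returned point $x$ minimizes $f_u$ exactly on the ball of radius $\tau/(2\Lambda)$ about $x$. In particular it is inf-stationary. Each oracle is called at most $T$ times.

**Proof:** The condition $T\ge T_0$ is equivalent to $K\tau\le1/4$. Let the output $(x,a)$ satisfy (4). Distinct elements of $\mathcal A$ have distance at least $1$, so

$$\Phi_u(x,a')-\Phi_u(x,a)\ge\frac\tau2\|a'-a\|\qquad(a'\in\mathcal A). \tag{8}$$

Replacing $x$ by $y\in X$ changes the left side by $-\langle a'-a,c(y)-c(x)\rangle$. It therefore stays nonnegative when $\|y-x\|\le\tau/(2\Lambda)$. On this ball $f_u=\varphi_a-\langle u,a\rangle$. By construction $x=x(a)$ minimizes $\varphi_a$. QED.

Nonconvex pieces cannot usually be minimized globally. If they are smooth, Theorem 1 supplies the curvature needed to do without the second oracle.

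**Theorem 4:** Assume (A) and (7), with the oracle for $h$. Let $X$ be compact and contained in the ball of radius $D$ about $0$. On $X$, let each $\varphi_a$ be the restriction of a $C^2$ function whose Hessian has norm at most $\ell$ and is $H$-Lipschitz, with $\ell,H>0$. Let

$$f_{u,v}=f_u-\langle v,\cdot\rangle,$$

and assume (B) and (C) for the vector $(u,v)\in\mathbb R^{m+n}$ and this function. Define $\tau,K$ by (2), with $m+n$ and $L+D$ in place of $m$ and $L$. Given $\beta>0$, take the least $T$ for which

$$\tau\le\min\Big\{\frac1{4K},\ \frac1{16HK^2},\ \frac\beta{4K}\Big\},$$

and put $r=\min\{K\tau,\ \tau/(2\Lambda)\}$.

There is a descent scheme whose returned point $x$, with probability at least $1-\delta$, either has distance less than $\beta$ from the boundary of $X$ or has the following properties:

(i) On the ball of radius $r$ about $x$, the function $f_{u,v}$ is $C^2$, with Hessian at least $I/(10K)$.

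(ii) There is a strict local minimizer $x^*$ of $f_{u,v}$ with $\|x^*-x\|\le r/4$.

(iii) Gradient descent from $x$ with step size $1/\ell$ converges to $x^*$ linearly, with ratio $1-1/(10K\ell)$.

The scheme uses the oracle for $h$, values, gradients and Hessians of the pieces, least eigenvectors, and projections onto $X$. The number of these operations is polynomial in $m,n,L,D,\Lambda,\ell,H,\Delta,1/\sigma,1/\delta,1/\beta$.

**Proof:** Take $Z=X\times\mathcal A$, $p(x,a)=(a,x)$ and $e(x,a)=\varphi_a(x)$. Put $s=4K\tau$ and $\zeta=r/(40K)$. Let $d$ be a unit eigenvector for the least eigenvalue $\lambda$ of $\nabla^2\varphi_a(x)$. The neighbours of $(x,a)$ are all states $(x,a')$ and those of $(x\pm sd,a)$ which lie in $Z$. They do not depend on $(u,v)$.

The map $R$ first passes to a best neighbour. Keeping its label $a$, it then takes projected gradient steps with step size $1/\ell$ for $\psi=\varphi_a-\langle v,\cdot\rangle$. It stops as soon as the next step would have length at most $\zeta/\ell$. The start $S$ applies $R$ to $x_0$ with a maximizing label.

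After one projected gradient step we have $\psi\le\min_X\psi+4\ell D^2$, because the quadratic model being minimized lies between $\psi$ and $\psi+4\ell D^2$ on $X$. Every further step decreases $\psi$ by at least $\zeta^2/(2\ell)$. Thus a call of $R$ needs at most $2+8\ell^2D^2/\zeta^2$ gradients. Since $T$ and $1/\zeta$ are polynomially bounded, so is the total work.

Now let the output $(x,a)$ satisfy (4), and let $x$ have distance at least $\beta\ge s$ from the boundary. Each of the two neighbours $(x\pm sd,a)$ has energy exceeding that of $(x,a)$ by at least $\frac34\tau s-K\tau^2=2K\tau^2$. Adding the two inequalities and using Taylor's formula,

$$\frac{s^2}{4K}\le\varphi_a(x+sd)+\varphi_a(x-sd)-2\varphi_a(x)\le\lambda s^2+\frac{Hs^3}3 .$$

Since $Hs\le1/(4K)$, we get $\lambda\ge1/(6K)$. Since $Hr\le1/(16K)$, the Hessian of $\psi$ is at least $I/(10K)$ on the ball $B$ of radius $r$ about $x$. The argument following (8) shows that $f_{u,v}=\psi-\langle u,a\rangle$ on $B$. This proves (i).

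We have $\ell\ge\lambda\ge1/(6K)$, so $\zeta/\ell<r$. The next projected step from $x$ would therefore end in the interior of $X$. Hence the projection is inactive and $\|\nabla\psi(x)\|\le\zeta$. By strong convexity, the minimizer $x^*$ of $\psi$ on $B$ satisfies $\|x^*-x\|\le10K\zeta=r/4$. This proves (ii).

On $B$ the map $y\mapsto y-\nabla\psi(y)/\ell$ has Lipschitz constant at most $1-1/(10K\ell)$ and fixes $x^*$. It therefore maps the ball of radius $r/4$ about $x^*$ into itself, and (iii) follows. QED.

**Remark:** The boundary case can be excluded by a growth condition. Suppose that $\|\nabla\varphi_a(x)-\alpha x\|\le C$ for all $a$ and $x\in X$, where $0<\alpha\le\ell$, and that $X$ is the ball of radius $D$ about $0$. Consider the event

$$C+\|v\|+\zeta\le\alpha(D-\beta).$$

On this event, gradient steps for the given instance never leave $X$. The stopping rule then gives $\|\nabla\psi(x)\|\le\zeta$, hence $\|x\|\le D-\beta$.

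With a single piece, Theorem 4 is a statement about smooth nonconvex minimization. No strict saddle constant is assumed; the lower bound on the Hessian is part of the conclusion.

**Remark:** If $h$ is not of the form (7), or if the pieces are nonsmooth and cannot be minimized, we obtain only the approximate statement of Theorem 2. All conclusions concern the perturbed function, as Section 2 requires.

## 4. Further examples

**Smooth compositions of maxima.** Consider, as in [1] and [2],

$$f(x)=F(x,y_1(x),\dots,y_k(x)),\qquad y_i=\max_{j\le N_i}\phi_{ij},$$

with $C^2$ data on a compact convex set $X$. Choose $C\ge0$ so that $\tilde F(x,y)=F(x,y)+C\sum_iy_i$ is nondecreasing in each $y_i$, for $x\in X$ and $y$ in a cube containing all values of the $\phi_{ij}$. On $X$ put

$$g(x)=\tilde F(x,y(x))=\max_{j_1,\dots,j_k}\tilde F(x,\phi_{1j_1}(x),\dots,\phi_{kj_k}(x)).$$

This is a maximum of functions with uniformly bounded Hessians, so it is convex up to a quadratic term. Then $f=g-h\circ c$, with

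$$c=(C\phi_{ij}),\qquad h(y)=\sum_i\max_jy_{ij}.$$

Here $m=\sum_iN_i$ and $L=\sqrt k$. The perturbation adds a random constant to each function under a subtracted maximum. The bound of Theorem 2 involves $\sum_iN_i$, although $h$ has $\prod_iN_i$ affine pieces.

**Differences of eigenvalues.** The last example in [1] is $|\lambda_{\max}(A)|-|\lambda_{\min}(A)|$ for symmetric $A$. The functions $P(A)=\lambda_{\max}(A)$ and $Q(A)=-\lambda_{\min}(A)$ are convex. With $t_+=\max\{t,0\}$,

$$|\lambda_{\max}|-|\lambda_{\min}|=(2P_++Q)-(2Q_++P).$$

Both brackets are convex and $3$-Lipschitz in the Frobenius norm. For a $C^2$ family $A(x)$ on a compact convex set, Theorem 2 therefore applies when a Gaussian symmetric matrix is added to the argument of the second bracket. No assumption on multiplicities is needed.

**Combinatorial local search.** Let $Z\subset\mathbb Z^m$ be finite, let $p(a)=a$, let $e$ be arbitrary, and let $R$ choose a best neighbour. Under (B), and for $T\ge T_0$, inequality (4) gives, exactly as in (8),

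$$\Phi_u(a')\ge\Phi_u(a)+\tau/2\qquad\text{for every neighbour }a'\ne a .$$

So with probability at least $1-\delta$ the algorithm returns an exact local optimum, for any system of neighbourhoods.

For instance, take any graph with $m$ edges whose weights $u$ are independent Gaussians with means in $[-1,1]$ and variance $\sigma^2\le1$. Let $Z$ be the set of incidence vectors of cuts, let $e=0$, and let neighbours differ by moving one vertex. Starting from the empty cut, we may take $L=\sqrt m$ and $\Delta=2m$. A locally maximal cut is then found with probability at least $1-\delta$ in

$$O(m^3\sigma^{-2}\delta^{-4})$$

steps. In the worst case this problem is PLS-complete [18]. For the usual flip algorithm, [19] gives a smoothed polynomial bound on complete graphs, and [20] a quasi-polynomial bound on arbitrary graphs. Our algorithm changes the weights along the way, so it gives no bound for the flip algorithm itself.
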